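# A short proof of lost subspace completion in ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace completion algorithm of Forstner, Krahmer, Melnyk and Sissouno restores Fourier coefficients that are lost when a lifted ptychographic problem is inverted. Their main theorem says that this is a linear problem if one diagonal of the lifted matrix is known and every other diagonal lacks at most one coefficient. We prove this by expanding one product and taking an average. A second average gives the lost coefficient in closed form. We also supply the uniqueness argument that the original proof leaves out. Recovery succeeds for almost every object, and an example shows that no method can achieve it for all objects.

## 1 Introduction

Phase retrieval asks for a vector $x\in\mathbb C^d$, up to a unimodular factor, given the squared moduli of some linear functionals of $x$. Such data depend linearly on the matrix $xx^*$. If they determine only part of this matrix, one can try to obtain the rest from the fact that its rank is one.

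### 1.1 Ptychography and the lost subspace

In ptychography the functionals are Fourier coefficients of short, overlapping, windowed pieces of $x$. Hence only the diagonals of $xx^*$ near the main one enter the data. Each Fourier coefficient of each such diagonal is observed after multiplication by a factor depending on the window. The coefficient is lost when this factor is zero or too small, which happens for Gaussian windows in even dimension.

Forstner, Krahmer, Melnyk and Sissouno [3, Theorem 2] restore the lost coefficients from a quadratic relation between two diagonals. Our proof of their theorem rests on one observation: *after demodulation, the lost coefficient is the mean of its diagonal.* The only quadratic term in the relation is then a constant, and subtracting the mean removes it.

### 1.2 Overview of related work

The linear inversion goes back to Wigner distribution deconvolution [8] and, in the present discrete form, to the BlockPR algorithm [4, 5]. The completion step and the quadratic relation behind it come from [3]. See [1, Section 8.1] for a survey.

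The proof in [3] works in the frequency domain. It rewrites the relation using the convolution theorem and the rules for shifts and conjugates, locates the summands containing the unknown, and discards one frequency. It then separates real and imaginary parts to reach a least squares problem of size $2(d-1)\times2$. The rank of that problem is not examined. Our argument needs neither the convolution calculus nor a least squares solver.

The closest precedent is due to Melnyk and Römer [6], who restore zero-frequency coefficients corrupted by background noise. For general objects they follow the convolution argument of [3]. For objects with $|x_n|=1$ they work entrywise, and obtain the modulus of the lost coefficient from Plancherel's identity [6, Proposition 9 and Theorem 10]. Our linearization extends that computation to arbitrary objects, frequencies and known diagonals.

Proving a generic statement by testing a polynomial on a sparse vector is a standard device. Preskitt and Saab [7] use it for windows, with the same two-point vector that appears below. Real windows in even dimension are known not to determine every object (see the discussion after Example 2.9 in [2]), and an ambiguity of period two also occurs in [6, Theorem 11].

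## 2 Preliminaries

### 2.1 Notation

Vectors in $\mathbb C^d$ are indexed by $\mathbb Z_d$. We put $\omega=e^{2\pi i/d}$ and write
$$\langle u_n\rangle=\frac1d\sum_{n\in\mathbb Z_d}u_n$$
for the average over $n$. It is unchanged by a shift of $n$.

### 2.2 Model

The window $w$ is a sequence supported on $\{0,\dots,\delta-1\}$. As in the setting of [3], the $2\delta-1$ central diagonals of $xx^*$ are distinct, that is, $2\delta-1\le d$. For an integer $K\ge2\delta-1$ and $\zeta=e^{2\pi i/K}$, the noiseless measurements are
$$y_{\ell,j}=\frac1{\sqrt K}\Big|\sum_m w_m\,x_{\ell+m}\,\zeta^{-jm}\Big|^2,\qquad \ell\in\mathbb Z_d,\ j\in\mathbb Z_K.\tag{1}$$
Up to normalization, the two families of masks in [3] correspond to $K=2\delta-1$ and $K=d$.

The diagonals and their Fourier coefficients are
$$D^a_n=\overline{x_n}\,x_{n+a},\qquad t_{a,q}=\langle\omega^{-qn}D^a_n\rangle,\qquad |a|<\delta,\ q\in\mathbb Z_d.$$
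Up to indexing, the $D^a$ are the vectors $L^r$ of [3]. Any two of them satisfy
$$D^a_n\,\overline{D^a_{n+s}}=D^s_n\,\overline{D^s_{n+a}},\qquad n\in\mathbb Z_d,\tag{2}$$
because both sides equal $\overline{x_n}\,x_{n+a}\,x_{n+s}\,\overline{x_{n+a+s}}$.

### 2.3 Idea of the subspace completion algorithm

Expanding the square in (1) gives $y=MD$, where $D=(D^a)_{|a|<\delta}$ and $M$ is the linear map
$$(MD)_{\ell,j}=\frac1{\sqrt K}\sum_{|a|<\delta}\zeta^{-ja}\sum_m\overline{w_m}\,w_{m+a}\,D^a_{\ell+m}.\tag{3}$$
For a threshold $\varepsilon\ge0$, Algorithm 2 of [3] begins as follows.

1. Apply to $y$ the pseudoinverse of $M$, truncated to the singular values above $\varepsilon$.
2. Read off the coefficients $t_{a,q}$ that survive the truncation.
3. Compute the other coefficients from (2).

The later steps pass from the diagonals to $x$ as in BlockPR and are not part of the theorem. The following known fact describes the first two steps. We reprove it to keep the paper self-contained.

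**Lemma 1.** *Let $z_{a,q}=\sum_m\overline{w_m}\,w_{m+a}\,\omega^{qm}$. Steps 1 and 2 return $t_{a,q}$ if $|z_{a,q}|>\varepsilon$, and replace it by zero otherwise.*

We call $t_{a,q}$ *lost* if $|z_{a,q}|\le\varepsilon$. The positions of the lost coefficients do not depend on $x$.

## 3 Results

The hypotheses are those of [3, Theorem 2].

- **(A1)** Some diagonal $D^s$ has no lost coefficient.
- **(A2)** No diagonal has more than one lost coefficient.

### 3.1 Subspace completion by averaging

Let $t=t_{a,q}$ be lost. By (A1) and (A2), the vectors
$$g_n=\sum_{p\ne q}t_{a,p}\,\omega^{(p-q)n},\qquad h_n=\omega^{qs}D^s_n\,\overline{D^s_{n+a}}-g_n\,\overline{g_{n+s}}$$
are known after Step 2. So are the numbers
$$E=\langle|g_n|^2\rangle,\qquad\rho=\langle g_n\,g_{n+s}\rangle,\qquad\beta=\langle h_n\,g_{n+s}\rangle.$$

**Theorem 2.** *Assume (A1) and (A2).*

*(i) For every $x$, relation (2), read as an equation for $t$, is equivalent to the real-linear system*
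$$t\,\overline{g_{n+s}}+\bar t\,g_n=h_n-\langle h_n\rangle,\qquad n\in\mathbb Z_d,\tag{4}$$
*together with $|t|^2=\langle h_n\rangle$.*

*(ii) The system (4) has a unique solution if and only if $|\rho|\ne E$. In that case the lost coefficient is*
$$t=\frac{E\beta-\rho\bar\beta}{E^2-|\rho|^2}.\tag{5}$$

*(iii) For almost every $x\in\mathbb C^d$, the condition $|\rho|\neq E$ holds for all lost coefficients, so Step 3 recovers all of them.*

Part (i) alone contains everything that the proof in [3] establishes. Indeed, the system in [3] consists of the nonzero frequencies of (2), and (4) is (2) multiplied by $\omega^{qs}$ with its mean removed. By Parseval's identity the two systems have the same solutions and the same least squares solutions. Parts (ii) and (iii) justify the claim of recovery.

### 3.2 Exceptional objects

The statement in [3] does not mention exceptional objects. They cannot be avoided by any algorithm.

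**Proposition 3.** *Let $d$ and $\delta$ be even, and let $w_{\delta-1-m}=\overline{w_m}$ for all $m$. Then*
$$x=(1,2,1,2,\dots,1,2)\qquad\text{and}\qquad x'=(2,1,2,1,\dots,2,1)$$
*have the same measurements, although their coefficients $t_{0,d/2}$ are $-3/2$ and $3/2$. For $\delta=2$, $w=(1,1)$, $\varepsilon=0$ and any even $d\ge4$, both (A1) and (A2) hold.*

Thus the recovery claim is false if it is read as a claim about every $x$. The same ambiguity occurs for the Gaussian window with $d=64$ and $\delta=8$ used in the experiments of [3].

## 4 Proofs

### 4.1 Singular values and proof of Lemma 1

Let $v^{a,q}$ be the array whose $a$-th diagonal is $(\omega^{qn}/\sqrt d)_n$ and whose other diagonals vanish. By (3),
$$Mv^{a,q}=z_{a,q}\,u^{a,q},\qquad\text{where } u^{a,q}_{\ell,j}=\frac{\omega^{q\ell}\zeta^{-ja}}{\sqrt{dK}}.$$
The $v^{a,q}$ form an orthonormal basis, and the $u^{a,q}$ are orthonormal since $K\ge2\delta-1$. So $v^{a,q}$ is a right singular vector with singular value $|z_{a,q}|$. Step 1 therefore keeps exactly those terms of $D=\sqrt d\sum_{a,q}t_{a,q}v^{a,q}$ for which $|z_{a,q}|>\varepsilon$. ∎

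### 4.2 The lost coefficient as a mean and proof of Theorem 2

**(i)** Put $f_n=\omega^{-qn}D^a_n$. By Fourier inversion, $f_n=t+g_n$ with $\langle g_n\rangle=0$. After multiplication by $\omega^{qs}$, the left side of (2) is $(t+g_n)\overline{(t+g_{n+s})}$. Hence (2) says
$$|t|^2+t\,\overline{g_{n+s}}+\bar t\,g_n=h_n.$$
The average of this equation is $|t|^2=\langle h_n\rangle$, and subtracting the average leaves (4). Adding the two equations gives the converse.

**(ii)** By (i), the true coefficient solves (4). Multiplying (4) by $g_{n+s}$ and averaging shows that every solution satisfies
$$Et+\rho\bar t=\beta,\qquad\text{and therefore}\qquad(E^2-|\rho|^2)\,t=E\beta-\rho\bar\beta.$$
This gives uniqueness and (5) when $|\rho|\ne E$.

If $|\rho|=E$, then the vectors $(g_n)$ and $(\overline{g_{n+s}})$, which have the same norm, attain equality in the Cauchy–Schwarz inequality. So there is a $\lambda$ with $|\lambda|=1$ and
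$$\overline{g_{n+s}}=\lambda g_n\qquad\text{for all }n.\tag{6}$$
Choose $\tau$ with $\tau^2=-\bar\lambda$. Then $\tau\lambda+\bar\tau=0$, so $t+\tau$ is a second solution of (4).

**(iii)** For each of the finitely many lost positions $(a,q)$, the quantity $E^2-|\rho|^2$ is a polynomial in the real and imaginary parts of $x$. A nonzero polynomial vanishes only on a null set, so it suffices to find one $x$ for which (6) fails. Since $a\ne s$, we have $\delta\ge2$ and hence $d\ge3$. Also $2a\not\equiv0\pmod d$ unless $a=0$, because $|2a|<d$.

If $s\neq0$, let $x$ be the indicator of $\{0,a\}$. Then $f$ is the indicator of $\{0\}$. Hence $|g_0|=1-1/d$ differs from $|g_s|=1/d$, and (6) fails.

If $s=0$, then $a\ne0$, and (6) would force all the points $f_n\in\mathbb C$ to lie on one line. Take $x_0=x_a=1$, $x_{2a}=i\omega^{qa}$, and all other entries zero. Then $f_0=1$ and $f_a=i$, while $f_{2a}$ is $-i$ if $3a\equiv0\pmod d$ and $0$ otherwise. These three points are not collinear. ∎

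### 4.3 Symmetric windows and proof of Proposition 3

Conjugate the sum in (1) and replace $m$ by $\delta-1-m$. Since $x$ is real and $w$ is symmetric, this gives
$$\Big|\sum_m w_m\,x_{\ell+m}\,\zeta^{-jm}\Big|=\Big|\sum_m w_m\,x_{\ell+\delta-1-m}\,\zeta^{-jm}\Big|.$$
The indices $\ell+\delta-1-m$ and $\ell+m$ have opposite parity, so $x_{\ell+\delta-1-m}=x'_{\ell+m}$. Thus the measurements agree. The coefficient $t_{0,d/2}=\langle(-1)^n|x_n|^2\rangle$ is $(1-4)/2$ for $x$ and $(4-1)/2$ for $x'$.

For $w=(1,1)$ we have $|z_{\pm1,q}|=1$ and $z_{0,q}=1+\omega^q$. With $\varepsilon=0$, the only lost coefficient is therefore $t_{0,d/2}$. ∎

## 5 Conclusion and future work

Under (A1) and (A2), one average turns subspace completion into a linear problem and a second average solves it. The resulting formula applies exactly when the linear system of [3] is uniquely solvable, which is the case for almost every object. Like the theorem in [3], our result concerns noiseless data. A natural next step is to bound $E-|\rho|$ from below for realistic classes of objects, in order to obtain error estimates under noise.

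## References

[1] M. Allain et al., *Phasebook: a survey of selected open problems in phase retrieval*, arXiv:2505.15351, 2025.

[2] D. Bartusel, *Uncertainty principles as a tool for STFT phase retrieval*, arXiv:2605.31507, 2026.

[3] A. Forstner, F. Krahmer, O. Melnyk and N. Sissouno, *Well-conditioned ptychograpic imaging via lost subspace completion*, Inverse Problems 36 (2020), 105009. Numbering and comments here refer to the April 2020 version, arXiv:2004.04458.

[4] M. Iwen, B. Preskitt, R. Saab and A. Viswanathan, *Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization*, Appl. Comput. Harmon. Anal. 48 (2020), 415–444.

[5] M. Iwen, A. Viswanathan and Y. Wang, *Fast phase retrieval from local correlation measurements*, SIAM J. Imaging Sci. 9 (2016), 1655–1688.

[6] O. Melnyk and P. Römer, *Background denoising for ptychography via Wigner distribution deconvolution*, arXiv:2402.15353, 2024.

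[7] B. Preskitt and R. Saab, *Admissible measurements and robust algorithms for ptychography*, arXiv:1910.03027, 2019.

[8] J. M. Rodenburg and R. H. T. Bates, *The theory of super-resolution electron microscopy via Wigner-distribution deconvolution*, Phil. Trans. R. Soc. Lond. A 339 (1992), 521–553.
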